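# Nonlinear Equilibrium under Wald's axiom on both sides of the market

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Polyak's Nonlinear Equilibrium (NE) for resource allocation, the prices of goods respond to the output and the supply of resources responds to the resource prices. His complexity bounds require both responses to be monotone. We replace monotonicity on both sides by Wald's weak axiom of revealed preference, for Lipschitz operators whose components lie between positive constants. The resulting variational inequality (VI) need not have a Minty solution. Nevertheless, a weighted pseudo-gradient (WPG) method finds an $\varepsilon$-approximate NE in a number of real-arithmetic steps polynomial in the size of the economy, the data bounds and $\varepsilon^{-1}$. If the axiom holds with a positive modulus, the dependence on accuracy is $\varepsilon^{-1}\ln\varepsilon^{-1}$, which is optimal for deterministic methods up to the logarithm.

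The polynomial bound extends to two nonvanishing Lipschitz pseudo-monotone operators on convex bodies, coupled by any smooth convex-concave function. For a general affine monotone coupling, deterministic methods need exponentially many evaluations.

**Keywords:** Nonlinear Equilibrium, Walras-Wald equilibrium, Weak axiom, Pseudo-monotone operator, Pseudo-gradient, Complexity.

## 1 Introduction

Linear Programming allocates resources under fixed prices $c$ and fixed supplies $b$. In the Walras-Wald model [18], [12] the prices become a function $c(x)$ of the output. R. Polyak [16], [17] made the model symmetric by letting the supplies be a function $b(\lambda)$ of the resource prices. For a technological matrix $A$, his NE is a pair $y^*=(x^*;\lambda^*)$ such that

$$x^*\in\operatorname{Argmax}\{(c(x^*),x)\mid Ax\le b(\lambda^*),\ x\in\mathbb R^n_+\},$$
$$\lambda^*\in\operatorname{Argmin}\{(b(\lambda^*),\lambda)\mid A^T\lambda\ge c(x^*),\ \lambda\in\mathbb R^m_+\}.$$

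By [17, Theorem 1], this is equivalent to the VI

$$(g(y^*),y-y^*)\le0\quad\forall y\in\mathbb R^{n+m}_+,\qquad g(y)=(c(x)-A^T\lambda;\ Ax-b(\lambda)).\tag{1}$$

The pricing mechanisms of [17] converge when $-c$ and $b$ are Lipschitz and either monotone or strongly monotone at $y^*$.

Rational behavior does not imply monotonicity. Income effects produce Giffen goods and backward-bending supply curves. What a rational agent does satisfy is the weak axiom of revealed preference, a form of which Wald imposed on $c$. Optimizers call it pseudo-monotonicity [10], [9]. For fixed $b$ the axiom is enough for computation, because the equilibrium solves a pseudo-monotone VI on a polytope. We ask whether the symmetric model stays tractable when both sides satisfy the axiom.

The difficulty is that the axiom is not preserved under addition, so $-g$ does not inherit it. The known bounds for the extragradient method [5] and the ellipsoid method [2] need a Minty solution, that is, a point $y^*$ with $(g(y),y-y^*)\le0$ for all $y$. Other results need a weak Minty solution [6], or a min-max problem that is concave on one side [13]. We assume none of these. For price adjustment with unrestricted excess demand, exponential lower bounds are known [15].

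Our first contribution is the WPG method. If $c$ and $b$ are Lipschitz, have components between positive constants and satisfy the axiom, it finds an approximate NE in polynomially many steps (Theorem 3). The result extends to two nonvanishing operators on convex bodies, with a smooth convex-concave function in place of $(\lambda,Ax)$ (Theorem 4).

Our second contribution concerns the axiom with a positive modulus, which is the analogue of strong monotonicity. In this case the deterministic complexity is of order $\varepsilon^{-1}$, up to a logarithm (Theorems 3 and 5). In particular, the linear rates of [17] cannot be retained.

Our third contribution identifies the source of tractability. If the same two kinds of operators are coupled by an arbitrary affine monotone operator, exponentially many evaluations are needed (Theorem 6). What the NE has in addition is a potential, the national income $(\lambda,Ax)$.

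Searching over weights attached to agents goes back to Negishi [14]. Echenique and Wierman [7] obtained a polynomial bound for a fixed number of consumers with well-behaved utility functions, and bisection over a parameter solves rank-one games [1]. In such approaches, fixing the parameters leaves a convex problem. Here utility functions need not exist, and fixing the weights leaves a problem of the original type. We therefore let the weights evolve along the trajectory, by a pathwise version of the classical exponential convexification of quasiconvex functions [3]. The main estimate shows that the national income limits the resulting drift. Bisection with winding numbers is borrowed from planar fixed point computation [8].

Section 2 states the assumptions, and Section 3 reduces the NE to a VI with a potential. Sections 4 and 5 present the WPG method and its complexity. Section 6 contains the lower bounds. The Appendix treats general convex bodies, and we close with some remarks.

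## 2 Basic Assumptions

Norms are Euclidean unless stated otherwise. An operator $F$ satisfies *Wald's axiom with modulus* $\alpha\ge0$ on a convex set $Q$ if

$$(F(u),v-u)\ge0\ \Rightarrow\ (F(v),v-u)\ge\alpha\|v-u\|^2,\qquad\forall u,v\in Q.\tag{2}$$

For $\alpha=0$ this is pseudo-monotonicity. It holds for monotone operators and survives multiplication by any positive function.

Let $B\ge2$ be a known bound on the data, and let $R=9nB^4$. We make three assumptions.

- **A1.** $0\le a_{ij}\le B$, and each column of $A$ has an entry of at least $B^{-1}$.
- **A2.** The operators $c$ and $b$ are $B$-Lipschitz, and $B^{-1}\le c_j(x),\,b_i(\lambda)\le B$.
- **A3.** The operators $-c$ and $b$ satisfy (2) on $[0,R]^n$ and $[0,R]^m$, with a known $\alpha\in[0,1]$.

Let $\mathcal N_Q(u)$ be the normal cone of $Q$ at $u$, and put

$$\operatorname{res}_Q(T,u)=\operatorname{dist}(-T(u),\mathcal N_Q(u)).$$

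We call $y\ge0$ an $\varepsilon$*-NE* if $\operatorname{res}_{\mathbb R^{n+m}_+}(-g,y)\le\varepsilon$. Such a point is an exact NE after $c$ and $b$ are shifted by constant vectors of joint norm at most $\varepsilon$.

The operators are accessed by exact evaluation. We count real arithmetic operations, the exponential being one of them. The symbol poly denotes a fixed polynomial.

**Example 1.** Let $n=m=1$, $A=1$, $c(x)=1+\frac12\tanh(x-1)$ and $b(\lambda)=1-\frac12\tanh(\lambda-1)$. Then A1–A3 hold, and the only NE is $y^*=(1;1)$. But $(g(y),y-y^*)>0$ for every $y\ne y^*$. So there is no Minty solution, and the pseudo-gradient always points away from the equilibrium.

## 3 Variational Inequality with a Potential

Let $\Omega=\Omega_1\times\Omega_2$, where each $\Omega_i$ is a convex body, that is, a compact convex set with nonempty interior. We consider the VI on $\Omega$ with operator $G+F$, where $F(y)=(F_1(y_1);F_2(y_2))$, under the following hypotheses.

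- **H1.** $G=(\nabla_1V;-\nabla_2V)$ for a differentiable function $V(y_1,y_2)$ that is convex in $y_1$ and concave in $y_2$.
- **H2.** The diameter of $\Omega$ is at most $1$. The operators $G,F_1,F_2$ are $1$-Lipschitz and bounded in norm by $1$.
- **H3.** Each $F_i$ satisfies (2) on $\Omega_i$ with modulus $\alpha\in[0,1]$.
- **H4.** Points $z_i\in\Omega_i$ and a number $\rho\in(0,1]$ are known such that $\operatorname{res}_{\Omega_i}(F_i,u)\ge\rho$ for all $u\in\Omega_i\setminus\{z_i\}$.

We write $z=(z_1;z_2)$.

**Theorem 1.** *Let A1–A3 hold and $0<\varepsilon\le(2B)^{-1}$. Put $D=R\sqrt{n+m}$ and $L=B(n+m)D$. Then finding an $\varepsilon$-NE reduces to finding a point with residual at most $\varepsilon/L$ in a problem satisfying H1–H4, with $\rho=(BL)^{-1}$ and modulus $\alpha D/L$.*

*Proof.* On the cube $[0,R]^{n+m}$ take $V=(\lambda,Ax)$, $F_1=-c$ and $F_2=b$. Then $G+F=-g$.

Let $z_1=(R,\dots,R)$ and $z_2=0$. If $x\ne z_1$, then some $x_j<R$. Every normal vector at $x$ has a nonpositive $j$-th component, while $c_j(x)\ge B^{-1}$. So the residual of $F_1$ at $x$ is at least $B^{-1}$. The same argument applies to $F_2$ at $\lambda\ne0$. Dividing the variables by $D$ and the operators by $L$ gives H1–H4 with the stated constants.

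It remains to show that a point $(x;\lambda)$ with residual at most $\varepsilon$ for $-g$ on the cube does not touch the upper faces.

Let $x_j>0$, so that $(A^T\lambda)_j\le2B$. Choose $i$ with $a_{ij}\ge B^{-1}$. Then $\lambda_i\le2B^2<R$, hence $(Ax)_i\le2B$ and $x_j\le2B^2<R$. It follows that $(\lambda,Ax)\le4nB^3$.

If $\lambda_i>0$, then $(Ax)_i\ge(2B)^{-1}$, and therefore $\lambda_i\le8nB^4<R$. So the cube and the orthant have the same normal cone at $(x;\lambda)$. □

The axiom will be used through the next inequality. Its infinitesimal form is classical in demand theory [11].

**Lemma 1.** *Under H2–H4, for $u,v\in\Omega_i$ and $d=v-u$,*

$$(F_i(v)-F_i(u),d)\ge\alpha\|d\|^2-3\rho^{-1}\|d\|\big(|(F_i(u),d)|+\|d\|^2\big).$$

*Proof.* By H4 and continuity, $\|F_i\|\ge\rho$. Let $a$ be an interior point at which $F_i$ has a Jacobian $J$. Write $d=d'+d''$, with $d'\perp F_i(a)$ and $d''$ parallel to $F_i(a)$. Applying (2) to $a$ and $a+rd'$ with $r\downarrow0$ gives $(Jd',d')\ge\alpha\|d'\|^2$. Since $\|J\|\le1$ and $\alpha\le1$,

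$$(Jd,d)\ge\alpha\|d\|^2-3\|d''\|\|d\|\ge\alpha\|d\|^2-3\rho^{-1}|(F_i(a),d)|\,\|d\|.$$

For $a\in[u,v]$ we have $|(F_i(a),d)|\le|(F_i(u),d)|+\|d\|^2$. By the theorems of Rademacher and Fubini, for almost every pair $(u,v)$ we may integrate along $[u,v]$. Continuity gives the claim for all pairs. □

Next we make the coupling strongly monotone. Put

$$\tilde G=\tfrac12G+\delta(y-z),\qquad\tilde F=\tfrac12F-\delta'(y-z),\tag{3}$$

where either (i) $0<\delta\le\frac14$ and $\delta'=0$, or (ii) $\alpha>0$ and $\delta'=\delta=\alpha\rho/8$.

**Lemma 2.** *Let H1–H4 hold and $\sigma=\rho/4$. In both cases $\tilde G,\tilde F$ satisfy H1 and H2. Moreover, with $d=v-u$,*

$$(\tilde G(y')-\tilde G(y),y'-y)\ge\delta\|y'-y\|^2,\tag{4}$$
$$(\tilde F_i(v)-\tilde F_i(u),d)\ge-\sigma^{-1}\|d\|\big(|(\tilde F_i(u),d)|+\|d\|^2\big),\tag{5}$$
$$\operatorname{res}_{\Omega_i}(\tilde F_i,u)\ge\sigma\quad\text{for }u\ne z_i.\tag{6}$$

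*Proof.* The new potential is $\frac12V+\frac\delta2(\|y_1-z_1\|^2-\|y_2-z_2\|^2)$, so H1, H2 and (4) are immediate. Since $|(\frac12F_i(u),d)|\le|(\tilde F_i(u),d)|+\delta'\|d\|$ and $\delta'+3\delta'/\rho\le\alpha/2$, Lemma 1 gives (5). The residual in (6) is at least $\rho/2-\delta'\ge\sigma$. □

## 4 Weighted Pseudo-Gradient Method

In this section we drop the tildes and assume H1, H2 and (4)–(6), with $\sigma,\delta\le1$. Fix $0<\varepsilon\le\delta$ and set

$$M=\frac{16}{\sigma},\quad K=\frac{8M}{\sigma^2\delta},\quad C=60MK,\quad t=\frac{\delta}{2C^2},\quad\gamma=\frac{t\delta}{8},$$
$$\eta=\frac{\gamma\varepsilon}{72},\quad N=\Big\lceil\frac{200^2K^2}{\delta\eta}\Big\rceil,\quad\tau=\frac{N\eta}{2},\quad s_0=\lceil\eta^{-1}\rceil.$$

We will use freely that $t^2C^2=4\gamma$, $Kt\le\frac1{16}$, $t<\sigma/2$, $\eta\le\min\{t\varepsilon,\gamma/2\}$ and $\tau\ge10^4$.

Besides the point $y^s$, the method keeps a vector $w^s\in\mathbb R^2$, which defines the weights $\mu_i^s=e^{w_i^s}$. Let $\chi_1=1$ and $\chi_2=-1$. The *run with parameter* $\theta\in[-\tau,\tau]$ starts from $y^0=z$ and $w^0=(\theta-\tau,\tau)$. Its steps are

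$$T_i^s=G_i(y^s)+\mu_i^sF_i(y_i^s),\qquad y^{s+1}=P_\Omega(y^s-tT^s),\tag{7}$$
$$w_i^{s+1}=w_i^s+\eta\chi_i+K(F_i(y_i^s),d_i^s),\qquad d^s=y^{s+1}-y^s,\tag{8}$$

where $P_\Omega$ is the projection on $\Omega$.

For the NE, apart from scaling and the terms added in (3), step (7) is the pricing mechanism of [17] with prices $\mu_1c(x)$ and supplies $\mu_2b(\lambda)$. The term $\eta\chi_i$ slowly makes goods more valuable and resources scarcer. The last term of (8), which we call the *drift*, offsets the income effects. It lowers $\mu_1$ when real consumption grows and raises $\mu_2$ when the resource owners become richer. We look for a run that passes near $\mu_1=\mu_2=1$.

First we show that the drift restores strong monotonicity along each short step.

**Lemma 3.** *Let $y,y'\in\Omega$, $d=y'-y$, $\|d\|\le t$ and $0\le\mu_i\le M$. Put $f_i=(F_i(y_i),d_i)$ and*

$$E_i=G_i(y')-G_i(y)+\mu_i\big(e^{Kf_i}F_i(y_i')-F_i(y_i)\big).\tag{9}$$

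*Then $\|E\|\le C\|d\|$ and $\|d-tE\|\le(1-2\gamma)\|d\|$.*

*Proof.* The bracket in (9) equals $e^{Kf_i}(F_i(y_i')-F_i(y_i))+(e^{Kf_i}-1)F_i(y_i)$. Since $|Kf_i|\le\frac12$, its norm is at most $(2+2K)\|d_i\|$. This proves the first bound.

By (5), the scalar product of the bracket with $d_i$ is at least

$$\frac K2f_i^2-\frac2\sigma\|d_i\|\big(|f_i|+\|d_i\|^2\big)\ge-\Big(\frac2{K\sigma^2}+\frac{2t}\sigma\Big)\|d_i\|^2\ge-\frac{\delta}{2M}\|d_i\|^2.$$

Together with (4) this gives $(E,d)\ge\frac\delta2\|d\|^2$. Hence $\|d-tE\|^2\le(1-t\delta+t^2C^2)\|d\|^2=(1-4\gamma)\|d\|^2$. □

The next lemma is the main estimate. Part 1) makes large weights harmless. Part 3) says that the total drift is a small fraction of the total forcing $N\eta=2\tau$.

**Lemma 4.** *Every run has the following properties.*

1) *$\|d^s\|\le t$ for all $s$. If $\mu_i^s\ge M/2$, then $y_i^s=y_i^{s+1}=z_i$.*

2) *$\|d^s\|\le t\varepsilon/24$ for $s\ge s_0$.*

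3) *$K\sum_{s<N}\|d^s\|\le\tau/4$.*

*Proof.* 1) By (7), the vector $\nu^s=-T^s-d^s/t$ belongs to $\mathcal N_\Omega(y^{s+1})$.

The VI for $F_i$ on $\Omega_i$ has a solution, and by (6) this solution is $z_i$. So $z_i=P_{\Omega_i}(z_i-t\mu_i^0F_i(z_i))$, and $\|d^0\|\le t\|G(z)\|\le t$.

Assume that $\|d^r\|\le t$ for all $r\le s$. If $r\le s$ and $\mu_i^r\ge M/4$, then

$$\|F_i(y_i^{r+1})+\nu_i^r/\mu_i^r\|\le t+2/\mu_i^r<\sigma,$$

so $y_i^{r+1}=z_i$ by (6). Each step so far has changed the weights by a factor of at most $2$, and $y^0=z$. This proves the second claim for the index $s$.

Define $E$ by (9) with $y=y^s$, $y'=y^{s+1}$ and $\mu=\mu^s$. If $\mu_i^s>M$, then $d_i^s=0$ and the bracket in (9) vanishes. So Lemma 3 applies in all cases. From (8),

$$e^{-\eta\chi_i}T_i^{s+1}=T_i^s+E_i-\eta p_i,\qquad p_i=\frac{1-e^{-\eta\chi_i}}{\eta}\,G_i(y^{s+1}).$$

By H1 we have $\chi_iG_i=\nabla_iV$, and therefore

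$$\|p-\nabla V(y^{s+1})\|\le\eta.\tag{10}$$

The normal cone is invariant under positive scaling, so $y_i^{s+1}=P_{\Omega_i}(y_i^{s+1}+te^{\eta\chi_i}\nu_i^s)$. Comparing this with (7) at step $s+1$, and using that projections are non-expansive, we obtain

$$\|d^{s+1}\|\le e^\eta\|d^s-tE+t\eta p\|.\tag{11}$$

Since $e^\eta(1-2\gamma)\le1-\gamma$ and $e^\eta\|p\|\le2$,

$$\|d^{s+1}\|\le(1-\gamma)\|d^s\|+2t\eta\le t.\tag{12}$$

This completes the induction.

2) By (12), $\|d^s\|\le t(1-\gamma)^s+2t\eta/\gamma$. For $s\ge s_0$ we have $(1-\gamma)^s\le(\gamma s)^{-1}\le\eta/\gamma$, so

$$\|d^s\|\le3t\eta/\gamma=t\varepsilon/24=24\eta/\delta.$$

For later use we note that $\|d^{s_0}\|^2\le t\eta\varepsilon/\delta\le t\eta$, and that $\sum_{s<s_0}\|d^s\|\le5t/\gamma=40/\delta$.

3) By (10), H2 and Lemma 3,

$$(p,d^s-tE)\le V(y^{s+1})-V(y^s)+3tC\|d^s\|.$$

We square (11) and use $2e^{2\eta}\le3$ together with

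$$9t^2\eta C\|d^s\|\le\tfrac\gamma2\|d^s\|^2+162t^2\eta^2.$$

The result is

$$\|d^{s+1}\|^2\le\Big(1-\frac\gamma2\Big)\|d^s\|^2+2e^{2\eta}t\eta\big(V(y^{s+1})-V(y^s)\big)+166t^2\eta^2.\tag{13}$$

The increments of $V$ telescope, and $V$ varies by at most $1$ on $\Omega$. Summing (13) gives

$$\frac\gamma2\sum_{s=s_0}^{N-1}\|d^s\|^2\le4t\eta+166Nt^2\eta^2.$$

By the Cauchy-Schwarz inequality,

$$\Big(\sum_{s=s_0}^{N-1}\|d^s\|\Big)^2\le\frac{64N\eta}{\delta}+\frac{1328(N\eta)^2}{C^2}.$$

Therefore

$$K\sum_{s<N}\|d^s\|\le\frac{40K}\delta+8K\sqrt{\frac{N\eta}\delta}+\frac{37K}{C}N\eta.$$

Since $N\eta\ge200^2K^2/\delta$ and $C\ge960K$, each of the three terms is at most $N\eta/24=\tau/12$. □

A run may be exponentially sensitive to $\theta$. The exponent, however, is controlled by the length of the run rather than by its number of steps.

**Lemma 5.** *Let $H=16M/\delta$ and $|\bar\theta-\theta|\le\eta H^{-1}e^{-H\tau/2}$. Then the two runs satisfy $\|\bar w^s-w^s\|\le\varepsilon/8$ for all $s\le N$.*

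*Proof.* Put $\Delta^s=\bar y^s-y^s$ and

$$\zeta_i^s=\bar w_i^s-w_i^s-K(F_i(y_i^s),\Delta_i^s),\qquad Z_s=|\bar\theta-\theta|\exp\Big(KH\sum_{r<s}(\|d^r\|+\|\bar d^r\|)\Big).$$

By Lemma 4, $Z_s\le\eta/H$ for $s\le N$. We prove by induction that $\|\zeta^s\|\le Z_s$ and $\|\Delta^s\|\le HZ_s$. These bounds hold for $s=0$. They imply $\|\Delta^s\|\le t$ and $\|\bar w^s-w^s\|\le2K\eta\le\varepsilon/8$.

Define $E$ by (9) for the pair $y^s,\bar y^s$, taking $\mu_i=\mu_i^s$ if $\mu_i^s\le M$ and $\mu_i=0$ otherwise. In the first case,

$$\bar T_i^s-T_i^s=E_i+\mu_i^se^{Kf_i}(e^{\zeta_i^s}-1)F_i(\bar y_i^s),$$

and the last term has norm at most $4M|\zeta_i^s|$. In the second case both runs have $i$-th weight above $M/2$, so $\Delta_i^{s+1}=0$ by Lemma 4. In both cases $\|\Delta_i^{s+1}\|\le\|\Delta_i^s-tE_i\|+4tM|\zeta_i^s|$. Since $2\gamma H=4tM$, Lemma 3 gives

$$\|\Delta^{s+1}\|\le(1-2\gamma)HZ_s+4tMZ_s=HZ_s.$$

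From (8) and $\Delta^{s+1}=\Delta^s+\bar d^s-d^s$ we get

$$\zeta_i^{s+1}-\zeta_i^s=K\big(F_i(\bar y_i^s)-F_i(y_i^s),\bar d_i^s\big)-K\big(F_i(y_i^{s+1})-F_i(y_i^s),\Delta_i^{s+1}\big).$$

Hence $\|\zeta^{s+1}\|\le Z_s\big(1+KH(\|d^s\|+\|\bar d^s\|)\big)\le Z_{s+1}$. □

## 5 Complexity of the WPG Method

We keep the setting of Section 4. Associate with $w\in\mathbb R^2$ the complex number $\Phi(w)=(w_1+w_2)-\mathrm iw_2$. By (8) and Lemma 4, for $s\le N$,

$$|\operatorname{Re}\Phi(w^s)-\theta|\le\tau/2,\qquad|\operatorname{Im}\Phi(w^s)-(s\eta-\tau)|\le\tau/4.\tag{14}$$

A run is *successful* if $\|w^s\|\le\varepsilon/4$ for some $s\le N$. In that case (14) forces $s\ge s_0$, and

$$\|(G+F)(y^{s+1})+\nu^s\|\le2\|d^s\|+2\|w^s\|+\|d^s\|/t\le\varepsilon.$$

So $y^{s+1}$ has residual at most $\varepsilon$.

Now consider an unsuccessful run and the polygonal line through $w^0,\dots,w^N$. The edges with $s<s_0$ lie in the half-plane $w_2\ge\tau/2$. The other edges have length at most $2\eta+Kt\varepsilon/24\le\varepsilon/8$. So the whole line is at distance greater than $\varepsilon/8$ from the origin.

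By (14), its image under $\Phi$ starts in the lower half-plane and ends in the upper one. Follow the continuous branch of the argument that starts in $(-\pi,0)$. It ends in $(0,\pi)+2\pi I$ for an integer $I=I(\theta)$, which we call the *index* of the run. The index is computed by counting, with signs, the crossings of the negative real axis.

The **WPG method** performs the runs $\theta=-\tau$ and $\theta=\tau$. It then bisects the interval $[-\tau,\tau]$, always keeping two endpoints with different indices. It stops at the first successful run.

**Lemma 6.** *The WPG method is well defined. It finds a point with residual at most $\varepsilon$ after*

$$O\big(\sigma^{-14}\delta^{-7}\varepsilon^{-1}(\sigma^{-7}\delta^{-4}+\ln\varepsilon^{-1})\big)$$

*steps (7)–(8).*

*Proof.* Suppose the first two runs are unsuccessful. By (14), the image for $\theta=\tau$ stays in the right half-plane, and the image for $\theta=-\tau$ stays in the left one. So $I(\tau)=0$ and $I(-\tau)=-1$, and the bisection can start.

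Suppose two unsuccessful runs satisfy the hypothesis of Lemma 5. The linear homotopy between their polygonal lines avoids the origin and keeps the endpoints in their half-planes. So their indices agree.

Hence the method stops after $O(H\tau+\ln(\tau H/\eta))$ runs. It remains to note that $H\tau=O(\sigma^{-7}\delta^{-4})$ and $N=O(\sigma^{-14}\delta^{-7}\varepsilon^{-1})$. □

We now return to the original operators.

**Theorem 2.** *Let H1–H4 hold and $0<\varepsilon\le\frac12$. The WPG method, applied to (3), finds $y\in\Omega$ with $\operatorname{res}_\Omega(G+F,y)\le\varepsilon$. The number of steps does not depend on the dimension and is at most*

1) *$O(\rho^{-21}\varepsilon^{-12})$ for any $\alpha\ge0$;*

2) *$\operatorname{poly}(\rho^{-1},\alpha^{-1})\,\varepsilon^{-1}\ln\varepsilon^{-1}$ for $\alpha>0$.*

*Proof.* 1) Use case (i) of (3) with $\delta=\varepsilon/4$, and apply Lemma 6 with accuracy $\varepsilon/4$. Since $G+F=2(\tilde G+\tilde F)-2\delta(y-z)$, the original residual is at most $\varepsilon$.

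2) Use case (ii), in which $G+F=2(\tilde G+\tilde F)$. Apply Lemma 6 with accuracy $\min\{\varepsilon/2,\delta\}$. □

**Theorem 3.** *Let A1–A3 hold and $0<\varepsilon\le(2B)^{-1}$. The WPG method finds an $\varepsilon$-NE in*

1) *$\operatorname{poly}(n,m,B)\,\varepsilon^{-12}$ steps for any $\alpha\ge0$;*

2) *$\operatorname{poly}(n,m,B,\alpha^{-1})\,\varepsilon^{-1}\ln\varepsilon^{-1}$ steps for $\alpha>0$.*

*Each step takes one evaluation of $c$, one evaluation of $b$ and $O(nm)$ operations.*

*Proof.* Combine Theorems 1 and 2. The projection on a cube is computed componentwise. □

Hypothesis H4 came from the positivity of prices and supplies. It can be dropped if the accuracy is measured by the gap function.

**Theorem 4.** *Let H1–H3 hold with $\alpha=0$, and let $\rho,\varepsilon\in(0,1]$. Suppose that $\|F_i\|\ge\rho$ on $\Omega_i$ and that $\Omega_i$ contains a known ball of radius $\rho$. Then a deterministic method finds $y\in\Omega$ with*

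$$((G+F)(y),y-a)\le\varepsilon\qquad\forall a\in\Omega,\tag{15}$$

*using $\operatorname{poly}(\rho^{-1},\varepsilon^{-1})$ evaluations of $G$, $F_1$ and $F_2$.*

The proof is given in the Appendix.

**Remark 1.** Let $U_1,U_2$ be pseudo-convex functions with nonvanishing Lipschitz gradients. After scaling, Theorem 4 finds approximate first-order stationary points of

$$\min_{y_1\in\Omega_1}\max_{y_2\in\Omega_2}\ U_1(y_1)+V(y_1,y_2)-U_2(y_2).$$

This objective need be neither quasiconvex in $y_1$ nor quasiconcave in $y_2$.

## 6 Lower Bounds

Both bounds rest on the following known result [8], [4].

**Fact.** *There are constants $L_0,c_0>0$ such that, for all small $\varepsilon$, any deterministic method that evaluates an $L_0$-Lipschitz map $f$ of a unit square into itself and returns $u$ with $\|f(u)-u\|\le\varepsilon$ needs at least $c_0\varepsilon^{-1}$ evaluations in the worst case.*

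**Theorem 5.** *Let $n=m=2$ and $A=I$. There are constants $B$ and $\alpha>0$ such that, under A1–A3 and for all small $\varepsilon$, every deterministic method needs at least $\mathrm{const}\cdot\varepsilon^{-1}$ evaluations of $c$ and $b$ in the worst case to find an $\varepsilon$-NE.*

*Proof.* Take $f$ from the Fact on $[1,2]^2$, and extend it to $\mathbb R^2$ by composing with the projection on the square. Let $h(u)$ equal $(1+u)/2$ on $[0,1]$, $u$ on $[1,2]$, and $3-2/u$ on $[2,\infty)$. Put

$$c(x)=f_1\Big(\frac{h(x_1)}{\max\{x_2,1/2\}},\,x_1\Big)\cdot\big(1,\,h(x_1)\big),\qquad b(\lambda)=f_2\Big(\lambda_1,\,\frac{\lambda_2}{h(\lambda_1)}\Big)\cdot\Big(1,\,\frac1{h(\lambda_1)}\Big).$$

Then A1 and A2 hold with an absolute constant $B$.

To check A3, note that $-c$ and $b$ are multiples of $F_0(x)=-(1/h(x_1),1)$ and $F_0(\lambda)=(h(\lambda_1),1)$ respectively, with factors of at least $\frac13$. Let $u,v\in[0,R]^2$, $d=v-u$ and $r=(F_0(u),d)\ge0$. In both cases $(F_0(v),d)\ge r+\alpha_0d_1^2$ for a constant $\alpha_0>0$. Also $|d_2|\le r+3|d_1|$, and $r$ is bounded. This gives (2) with a constant $\alpha>0$.

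For $\varepsilon<\frac13$, every $\varepsilon$-NE has positive components, so $\|\lambda-c(x)\|\le\varepsilon$ and $\|x-b(\lambda)\|\le\varepsilon$. Hence $(\lambda_1,x_1)$ is within $O(\varepsilon)$ of the square, and

$$\lambda_2=\lambda_1x_1+O(\varepsilon),\qquad x_2=x_1/\lambda_1+O(\varepsilon).$$

So both $f_1$ and $f_2$ are evaluated within $O(\varepsilon)$ of $(\lambda_1,x_1)$, and $f(\lambda_1,x_1)=(\lambda_1,x_1)+O(\varepsilon)$. One evaluation of $c$ or $b$ costs one evaluation of $f$, and the Fact applies. □

The potential $V$ entered the analysis only through the telescoping term of (13). The next theorem shows that monotonicity of $G$ cannot replace it.

**Theorem 6.** *Replace H1 in Theorem 4 by the assumption that $G$ is a known affine monotone operator. For every large $\ell$ there are such problems, with dimension, $\rho^{-1}$ and $\varepsilon^{-1}$ at most $\operatorname{poly}(\ell)$, on which every deterministic method needs at least $\mathrm{const}\cdot2^\ell$ evaluations in the worst case to achieve (15).*

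*Proof.* 1) *Encoding an order.* Let $\bar k=2^\ell-1$, and take a prime $q\in[10\ell^2,20\ell^2]$. We use standard polynomial fingerprints. For $0\le k\le\bar k$ with binary digits $k_1,\dots,k_\ell$, most significant first, let $P_{k,j}(a)=\sum_{i<j}k_ia^{i-1}$ over $\mathbb F_q$.

Take an orthonormal basis $e(j,a,v,\iota)$, where $1\le j\le\ell$, $a,v\in\mathbb F_q$ and $\iota\in\{0,1\}$. Define unit vectors $\phi_k$ and a skew-symmetric matrix $S$ of norm $\ell$ by

$$\phi_k=(\ell q)^{-1/2}\sum_{j,a}e(j,a,P_{k,j}(a),k_j),\qquad Se(\cdot,0)=\ell e(\cdot,1),\quad Se(\cdot,1)=-\ell e(\cdot,0).$$

Then $(S\phi_k,\phi_l)=q^{-1}\sum_j(l_j-k_j)\,\#\{a:P_{k,j}(a)=P_{l,j}(a)\}$. The first differing digit contributes $\operatorname{sign}(l-k)$. Each later digit contributes at most $\ell/q$ in absolute value. Hence

$$|(S\phi_k,\phi_l)-\operatorname{sign}(l-k)|\le0.1.\tag{16}$$

2) *An operator satisfying the axiom.* On $U=\{p=(u,\xi):\|u\|\le1,\ |\xi|\le2\ell\}$ put

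$$h_k(p)=(Su,\phi_k)+\xi,\qquad\Gamma(p)=(Su,-1),\qquad\beta=10\ell.$$

Let $\Sigma_k=\sum_{j\le k}e^{\beta h_j}$ for $0\le k<\bar k$, with $\Sigma_{-1}=0$ and $\Sigma_{\bar k}=\infty$. For $0<r\le1$ define

$$\pi_k^r=\min\{r,\Sigma_k\}-\min\{r,\Sigma_{k-1}\},\qquad\pi=\pi^1,\qquad W=\sum_k\pi_k\nabla h_k.$$

Let $s(p)$ be the least $k$ with $\Sigma_k\ge1$. Then $\pi$ is a probability vector, with $\pi_k=e^{\beta h_k}<1$ for $k<s$ and $\pi_k=0$ for $k>s$. The last component of $W$ equals $1$.

The sets $\{\Sigma_k<r\}$ are convex. So any segment splits into finitely many pieces, on each of which the least $k$ with $\Sigma_k\ge r$ is constant. Differentiating on these pieces shows that $\pi^r$, measured in the $1$-norm, has Lipschitz constant at most $2\beta(\ell+1)$.

To verify (2), let

$$\Psi_\kappa=\sum_{k<\bar k}\min\{1,[\kappa-k]_+\}e^{\beta h_k}+[\kappa-\bar k]_+e^{\beta h_{\bar k}},\qquad\kappa\ge0.$$

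This function is convex in $p$ and increases strictly from $0$ to $\infty$ in $\kappa$. If $\kappa(p)$ solves $\Psi_\kappa(p)=1$, then $\beta W(p)=\nabla\Psi_{\kappa(p)}(p)$. Suppose $(W(p),p'-p)\ge0$. By convexity $\Psi_{\kappa(p)}(p')\ge1$, so $\kappa(p')\le\kappa(p)$ and $\Psi_{\kappa(p')}(p)\le1$. By convexity again, $(W(p'),p'-p)\ge0$.

3) *Approximate solutions.* Put $\omega=1/(30\ell)$ and $\varepsilon_0=1/(20\ell)$. Suppose that, for some number $\mu$,

$$(\mu W(p)+\Gamma(p),p-a)\le\varepsilon_0\qquad\forall a\in U.\tag{17}$$

We claim that, with $\pi_{-1}=0$,

$$\mu>1+\varepsilon_0\Rightarrow s=\bar k,\qquad\mu<1-\varepsilon_0\Rightarrow s=0,\qquad\pi_{s-1}+\pi_s\ge\omega.\tag{18}$$

If $\mu>1+\varepsilon_0$, the choice $a=(u,-2\ell)$ gives $\xi<1-2\ell$. Then all $h_k\le-1$, so $s=\bar k$ and $\pi_s>\frac12$. If $\mu<1-\varepsilon_0$, the choice $a=(u,2\ell)$ gives $h_0>0$, so $s=0$ and $\pi_0=1$.

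Now let $|\mu-1|\le\varepsilon_0$, and suppose that $\pi_{s-1}+\pi_s<\omega$. Then $s\ge2$. For $a=(\phi_{s-1},\xi)$, inequality (17) gives $(W+\Gamma,p-a)\le(1+2\ell)\varepsilon_0\le\frac18$. On the other hand,

$$(W+\Gamma,p-a)=\sum_k\pi_kh_k(p)-h_{s-1}(p)-\sum_k\pi_k(S\phi_{s-1},\phi_k).$$

The first term is at least $\beta^{-1}\sum_{k<s}\pi_k\ln\pi_k-3\ell\omega\ge-0.2$, because the entropy of $\pi$ is at most $\ell$. The term $-h_{s-1}(p)$ is positive. By (16), the last term, with its sign, is at least $0.9-2\omega$. The total exceeds $\frac12$, and this contradiction proves (18).

4) *The reduction.* The vector $v=(\pi^1-\pi^{1-\omega})/\omega$ is a probability vector. Put $\hat v_k=[v_k-\frac14]_+$. Then $\hat v$ always has at most three nonzero entries. Under (17), by (18), it is supported on $\{s-1,s\}$ and has total mass at least $\frac12$.

Take $f$ from the Fact on $[0,1]^2$. For a pair of indices $\mathbf k=(k,l)$, let $\varphi_i(\mathbf k)=1$ if the $i$-th component of $f(\mathbf k/\bar k)-\mathbf k/\bar k$ is nonnegative, and $\varphi_i(\mathbf k)=-1$ otherwise. For $\mathbf p=(p_1,p_2)\in Q=U\times U$ define

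$$\mu_i(\mathbf p)=1+\tfrac12\sum_{k,l}\hat v_k(p_1)\hat v_l(p_2)\varphi_i(k,l),$$
$$F_1(\mathbf p)=\mu_1(\mathbf p)(W(p_1);0),\qquad F_2(\mathbf p)=\mu_2(\mathbf p)(0;W(p_2)).$$

Both operators satisfy (2) and have norm at least $\frac12$. Their norms and Lipschitz constants are at most $\operatorname{poly}(\ell)$. One evaluation needs at most nine values of $f$.

Let $\bar\Gamma(\mathbf p)=(\Gamma(p_1);\Gamma(p_2))$ and $\Omega_1=\Omega_2=Q$. Take the affine monotone operator

$$G(y_1,y_2)=\big(\bar\Gamma(y_1)+\Lambda(y_1-y_2);\ \Lambda(y_2-y_1)\big).$$

Here $\Lambda=L_1^2/\varepsilon_0$, where $L_1=\operatorname{poly}(\ell)$ bounds the Lipschitz constants of $\mathbf p\mapsto(F_2(\mathbf p),\mathbf p-\mathbf a)$ for all $\mathbf a\in Q$ and all $f$.

Suppose $y$ satisfies (15) with $\varepsilon=\varepsilon_0/2$. Testing with $(\mathbf a,\mathbf a)$ gives

$$\big((F_1+F_2+\bar\Gamma)(y_1),y_1-\mathbf a\big)\le\tfrac12\varepsilon_0+L_1\|y_1-y_2\|-\Lambda\|y_1-y_2\|^2\le\varepsilon_0.$$

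So each component $p_i$ of $y_1$ satisfies (17) with $\mu=\mu_i(y_1)$.

Let $\mathbf s=(s(p_1),s(p_2))$. If $\varphi_i$ takes both signs on the support of $\hat v(p_1)\otimes\hat v(p_2)$, then $|f_i(\mathbf s/\bar k)-s_i/\bar k|=O(2^{-\ell})$. If it is constant there, then $|\mu_i-1|\ge\frac18$. By (18), either the sign is positive and $s_i=\bar k$, or it is negative and $s_i=0$. Since $0\le f_i\le1$, the same estimate follows.

Thus $\mathbf s/\bar k$ is an $O(2^{-\ell})$-approximate fixed point, and the Fact applies. Scaling the variables and operators to meet H2 changes $\rho$ and $\varepsilon$ only by polynomial factors. □

## 7 Appendix

We prove Theorem 4 by shrinking each $\Omega_i$ slightly so that H4 holds. We omit the index $i$ until the last paragraph. Let $o$ be the center of the given ball, and put $\xi=\varepsilon/6$ and $\varrho=\xi\rho^2/2$.

For a single Lipschitz pseudo-monotone operator, the extragradient method finds in $O(\varrho^{-2})$ steps a point $z\in\Omega$ with $(F(z),a-z)\ge-\varrho$ for all $a\in\Omega$ [5]. Taking $a=o-\rho F(z)/\|F(z)\|$ gives $(F(z),o-z)\ge\rho^2-\varrho$.

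Let $\Omega'$ be the convex hull of $z$ and $(1-\xi)\Omega+\xi o$. On the latter set, $(F(z),a-z)\ge\xi\rho^2-\varrho=\varrho$. Hence

$$(F(z),a-z)\ge\varrho\|a-z\|\qquad\forall a\in\Omega'.\tag{19}$$

Take $u\in\Omega'\setminus\{z\}$ and let $r=\operatorname{res}_{\Omega'}(F,u)$. Then $(F(u),u-a)\le r\|u-a\|$ for all $a\in\Omega'$. If $\|u-z\|\le\varrho/2$, the choice $a=z$, together with (19) and H2, gives $r\ge\varrho/2$.

Otherwise put $\kappa=\varrho^2/4$ and $v=z+\kappa(a-z)$, where $a\in\Omega'$. By (19) and H2, $(F(v),u-v)\ge\varrho^2/2-2\kappa=0$. The axiom gives $(F(u),u-v)\ge0$. Since $u-v=(1-\kappa)(u-z)+\kappa(u-a)$, we obtain

$$-(1-\kappa)r/\kappa\le(F(u),u-a)\le r.$$

So the linear function $(F(u),\cdot)$ varies by at most $r/\kappa$ on $\Omega'$. It varies by at least $\rho^2$, because $\|F(u)\|\ge\rho$ and $\Omega'$ contains a ball of radius $\rho/2$. Thus $r\ge\kappa\rho^2$ in both cases, which is H4.

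Apply Theorem 2 on $\Omega_1'\times\Omega_2'$ with accuracy $\varepsilon/2$. Projections on this set require no evaluations of the operators. Every point of $\Omega_1\times\Omega_2$ is within $\xi$ of it, and $\|G+F\|\le3$. This gives (15). □

## 8 Concluding Remarks

For positive, bounded and Lipschitz data, the symmetric Walras-Wald model can be approximated in polynomially many steps under Wald's axiom, with income effects on both sides of the market. Two sides suffice to encode any Lipschitz planar fixed point problem, which rules out a linear rate. The primal-dual structure prevents anything worse than a polynomial rate: by (13), the movement of the economy along a run is paid for by growth of the national income, which is bounded.

The exponents in our bounds are large, and we make no claim of practical efficiency. The bisection locates $\theta$ with polynomially many digits, and our analysis assumes exact evaluations. For $\alpha>0$ the dependence on $\varepsilon$ is settled up to a logarithm. For $\alpha=0$, the best exponent of $\varepsilon^{-1}$ compatible with polynomial dependence on $n$, $m$ and $B$ lies between $1$ and $12$ for deterministic methods. We leave its value open.
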